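# The Threshold of Random Quantified Satisfiability for Long Clauses and Arbitrary Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random quantified Boolean formulas in which an adversary sets a fixed positive fraction of the variables. Each clause has a fixed number of universal literals and a large number $K$ of existential ones. We prove that the formulas turn from true to false at $(\Gamma+o_K(1))\,2^K\log 2$ clauses per existential variable, where $\Gamma$ is an explicit function of the order of the quantifiers. This holds in model B of Gent and Walsh for every prefix, even with linearly many alternations. It also holds in the block model of Chen and Interian when each existential block supplies between $k$ and $k^2$ literals, with $k$ large. For the prefix $\forall\exists$ we determine the next term, which has order $2^{K/2}$ and is given by the ground state energy of a mean-field spin glass. The main tool is a large deviation bound. Formulas with long clauses that satisfy sparsity and second moment conditions on their factor graph, and yet are unsatisfiable, are rarer than any exponential.

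## 1 Introduction

Many problems of planning and verification are contests that last several rounds. A controller makes some decisions, the environment replies, the controller decides again, and in the end a list of constraints has to hold. The standard formalization is quantified satisfiability (QSAT). The variables of a formula in conjunctive normal form are listed in an order called the *prefix*. Following this order, a *solver* sets the existential variables and an *adversary* sets the universal ones. The formula is true if the solver can force all clauses to be satisfied. With unrestricted alternation the problem is PSPACE-complete.

Without an adversary, the random version is well understood. The threshold of random $K$-SAT is $2^K\log2-O(K)$ [1]. Its exact value was found for large $K$ in [2], and a recent preprint treats every $K\ge3$ [3].

Random QSAT ensembles were introduced by Gent and Walsh [4] and by Chen and Interian [5], who observed a phase transition numerically. The transition has been located rigorously for clauses with one universal and two existential literals [6], where the interesting regime has logarithmically many universal variables. For longer clauses and linearly many universal variables, the published bounds known to us come from comparisons with ordinary satisfiability, see [5, 7]. Deleting the universal literals helps the adversary, and fixing the universal variables in advance helps the solver. With $a$ universal literals per clause these bounds differ by a factor $2^a$, and neither depends on the order of the quantifiers. Heuristic strategies for the adversary are studied in [8, 9].

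Castellana and Zdeborová [10] proposed to treat random two-player problems through the large deviations of the one-player problem. They applied the cavity method to an adversary who chooses the negations, argued that sufficiently frustrated formulas are more than exponentially rare, and named random QSAT as the next target. In this paper we carry out that program rigorously for long clauses, with the number of universal literals per clause and the proportion of universal variables held fixed. We find the leading order of the threshold as a function of the prefix (Theorem 1), and the first correction for the prefix $\forall\exists$ (Theorem 2).

Several ideas from earlier work enter the proofs. We weight the solutions, as in [1]. Our weights have no Fourier components of small positive degree, a device that is combined with expansion in lower bounds for convex relaxations [11, 12]. The use of many nearly orthogonal replicas to strengthen a tail bound is inspired by Subag [13]. For one-sided superexponential deviations in mean-field spin glasses see [14, 15]. The spin glass constant in Theorem 2 comes from a theorem of Jones, Marwaha, Sandhu and Shi [16], which extends [17, 18].

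The paper is organized in the following way. Section 2 defines the ensembles and states the results. Section 3 introduces the weights and recalls standard estimates. Section 4 proves the large deviation bound. Section 5 constructs strategies for both players and proves the two theorems. Section 6 discusses what remains open.

## 2 Random QSAT as a large deviation problem

There are $N$ existential and $N'=\lfloor\rho N\rfloor$ universal variables, with $\rho>0$, taking values $\pm1$. There are $M=\lfloor\alpha N\rfloor$ independent clauses. Each has $K$ existential and $a\ge1$ universal literals, negated independently with probability $1/2$. A position in a clause is called a *slot*. We consider two ensembles.

* **Model B** [4]. The prefix is an arbitrary ordering of the $N+N'$ variables, chosen before the clauses. Each clause draws $K=k$ variables uniformly from all the existential variables and $a$ from all the universal ones. The *fixed data* are $a$ and $\rho$.
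* **The block model** [5]. The prefix has a fixed number of alternating blocks, with sizes proportional to $N$. Each clause draws $a_j$ variables from the $j$-th universal block and $k_j$ from the $j$-th existential block. We assume $k\le k_j\le k^2$. Here $a=\sum a_j$ and $K=\sum k_j$. The fixed data are the $a_j$ and the proportions of the blocks.

The slots are filled independently, and we then condition on no clause repeating a variable. For bounded $\alpha$ this event has probability bounded away from zero. We may therefore compute with independent slots and disregard the outcomes that contain a repetition. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed clause length. Logarithms are natural.

For $0\le t\le N+N'$, let $N_t$ be the number of existential variables after position $t$ of the prefix. Fix any values of the universal variables among the first $t$, and let $p_t$ be the probability that they do not satisfy a random clause. In model B we have $p_t=(1-u_t/2)^a$, where $u_t$ is the fraction of the universal variables that lie among the first $t$. In the block model $p_t$ is the product of the corresponding factors $(1-u_{j,t}/2)^{a_j}$. Define

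$$\Gamma=\max_t\frac{N_t}{N\,p_t}\in[1,2^a].\tag{1}$$

Both $\Gamma$ and $\alpha$ may depend on $N$.

**Theorem 1.** *In either ensemble, given the fixed data and $\varepsilon\in(0,1)$, there is $k_0$ such that for every $k\ge k_0$ the random formula is*

* *true w.h.p. if $\alpha\le(1-\varepsilon)\,\Gamma\,2^K\log2$;*
* *false w.h.p. if $\alpha\ge(1+\varepsilon)\,\Gamma\,2^K\log2$.*

*In model B the constant $k_0$ does not depend on the sequence of prefixes.*

Formula (1) describes a solver who waits until time $t$ and then decides all remaining moves at once. Waiting lets the adversary satisfy some clauses unwillingly, but it uses up variables. The expected number of winning continuations is roughly $2^{N_t}\exp(-M2^{-K}p_t)$, and $\Gamma$ corresponds to the best choice of $t$. Theorem 1 says that this strategy works against every play of the adversary, and that no adaptive strategy does better at leading order.

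For the prefix $\forall\exists$ we get $\Gamma=2^a$. For $\exists\forall\exists$, with a fraction $\nu$ of the existential variables in the last block, we get $\Gamma=\max(1,2^a\nu)$. If the players alternate at every variable in model B, then

$$\Gamma\to\max_{0\le\tau\le1}\frac{1-\tau}{(1-\tau/2)^a}=\begin{cases}1,&a\le2,\\[2pt] 2^a(a-1)^{a-1}/a^a,&a\ge3.\end{cases}$$

So under strict alternation two universal literals per clause leave the leading order of the $K$-SAT threshold unchanged, while three multiply it by $32/27$.

For the prefix $\forall\exists$ the two ensembles coincide, and we can go further. Let $\mathcal H$ be the centred Gaussian field on $\{\pm1\}^n$ with

$$\mathbb E\,\mathcal H(y)\mathcal H(y')=n\,2^{-a}\big[(1+y\cdot y'/n)^a-1\big],$$

and let $E_a=\lim_n n^{-1}\mathbb E\max_y\mathcal H(y)$. This limit is given by the zero-temperature Parisi formula [16, 19]. For example, $E_1=1/\sqrt\pi$.

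**Theorem 2.** *Consider the prefix $\forall\exists$. Fix $a$, $\rho$ and a real number $E\ne E_a$, and let*

$$\alpha=2^a\Big(2^k\log2-E\sqrt{\rho\,2^k\log2}\Big).$$

*For all sufficiently large $k$, the formula is true w.h.p. if $E>E_a$ and false w.h.p. if $E<E_a$.*

The difficulty in the lower bounds is that the adversary chooses among $2^{N'}$ residual formulas, all of which must be satisfied exactly. A plain union bound fails. A random formula below its threshold is unsatisfiable with at least inverse polynomial probability, because it may contain a small contradictory subformula. We will isolate conditions on the factor graph that hold for all residual formulas at once, and show that under these conditions unsatisfiability is superexponentially rare.

## 3 Weights and reminder of standard estimates

In this section and the next, $F$ is an ordinary formula on $n$ variables, and $\langle\cdot\rangle$ is the uniform average over $x\in\{\pm1\}^n$.

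Consider a clause $b$ of width $w=w_b$. For each of its slots $i$, let $s_i=1$ if the literal is false and $s_i=-1$ if it is true. Let $1/\kappa_w$ be the number of subsets of $\{1,\dots,w\}$ with at least seven elements. Put $\theta_w=2^w\kappa_w-1$, so that $\theta_w=O(w^62^{-w})$. For $q\in[0,1]^n$ define

$$f_b(x)=-\kappa_w\sum_{Z\subseteq b,\ |Z|\ge7}\ \prod_{i\in Z}s_i,\qquad \xi_b(q)=\kappa_w^2\sum_{Z\subseteq b,\ |Z|\ge7}\ \prod_{i\in Z}q_i.\tag{2}$$

The absolute values of the coefficients of $f_b$ sum to one. If $b$ is violated, then $f_b=-1$. Otherwise the sum of $\prod_{i\in Z}s_i$ over all $Z\subseteq b$ vanishes, so $|f_b|\le\theta_w$. Hence $\prod_b(1+f_b)$ is a nonnegative weight supported on solutions. For a set $S$ of clauses we write $f_S=\prod_{b\in S}f_b$.

Fix an absolute constant $w_0$ such that

$$\theta_w\le\theta:=12^{-3}\quad\text{and}\quad 4\kappa_w2^{w/2}\le1\qquad\text{for all }w\ge w_0.\tag{3}$$

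Let $h$ be the binary entropy and $I(q)=\log2-h\big(\frac{1-q}2\big)$. Then $I(q)\ge q^2/2$.

We call $F$ **$\delta$-admissible** if the following three conditions hold.

* **(A1)** Every clause consists of distinct variables and has width in $[w_0,1/\delta]$. The degrees $d_i$ of the variables satisfy $\sum_i d_i^2\le n/\delta$.
* **(A2)** Every set $S$ of at most $\delta n$ clauses contains at least $\sum_{b\in S}w_b-\frac54|S|$ distinct variables.
* **(A3)** $\sum_{b\in F}\xi_b(q)\le(1-\delta)\sum_iI(q_i)$ for all $q\in[0,1]^n$.

These conditions do not involve the negations. By (A1) there are at most $n/\delta$ slots.

For $n\ge2/\delta$, condition (A2) has three consequences. First, two clauses share at most two variables. Second, let $e(W)$ be the number of clauses with at least three variables in $W$. Then

$$e(W)\le|W|\qquad\text{if }|W|\le\delta n/2.\tag{4}$$

Indeed, (A2) applied to $|W|+1$ such clauses would give $|W|\ge\frac74(|W|+1)$. Third,

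$$\langle f_S\rangle=0\qquad\text{if }1\le|S|\le\delta n.\tag{5}$$

To see this, note that at most $\frac52|S|$ slots of $S$ hold a variable that occurs more than once in $S$. Some clause $b\in S$ therefore has at most two such slots. Every monomial of $f_b$ then contains a variable that appears nowhere else in $S$.

We use three standard facts.

*Types.* Let $\tau$ be the empirical law of a word of length $\nu$ over an alphabet $\Omega$, and let $\mathrm{Ent}(\tau)$ be its entropy. The number of words with this empirical law lies between $(\nu+1)^{-|\Omega|}e^{\nu\,\mathrm{Ent}(\tau)}$ and $e^{\nu\,\mathrm{Ent}(\tau)}$. Each has $\tau^{\otimes\nu}$-probability $e^{-\nu\,\mathrm{Ent}(\tau)}$. So the uniform law on these words is at most $(\nu+1)^{|\Omega|}\tau^{\otimes\nu}$. Under another product law $\tau_0^{\otimes\nu}$ their total probability is at most $e^{-\nu D(\tau\|\tau_0)}$, where $D$ is the relative entropy.

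*Chernoff bounds.* Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. For $u,\beta>0$,

$$\begin{aligned}&\mathbb P(X\ge u)\le(e\mu/u)^u,&&\mathbb P(X\ge\mu+u)\le e^{-u^2/(2\mu+u)},\\&\mathbb P(X\le\mu-u)\le e^{-u^2/(2\mu)},&&\mathbb P(X\le u)\le e^{\beta u-(1-e^{-\beta})\mu}.\end{aligned}\tag{6}$$

*Random conjunctions.* Fix $a$, $\rho$ and $\varepsilon>0$, and let $d$ be sufficiently large. Take $\lfloor2^adN\rfloor$ independent conjunctions of $a$ uniformly random literals on $\lfloor\rho N\rfloor$ variables. Then w.h.p. the largest number that can hold simultaneously is within $\varepsilon\sqrt d\,N$ of

$$\big(d+E_a\sqrt{\rho d}\big)N.\tag{7}$$

This is [16, Corollary 1.2] for the AND predicate, whose mixture polynomial is $4^{-a}[(1+s)^a-1]$. It is used only for Theorem 2.

## 4 Computation of the large deviation bound

**Theorem 3.** *For every $\delta\in(0,1)$ and $C>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Fix any number of clauses, together with their widths and negations. Fill the slots independently and uniformly from $n$ variables. Then*

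$$\mathbb P(F\text{ is }\delta\text{-admissible and unsatisfiable})\le e^{-Cn}.$$

We will find a set $G$ of assignments for which $\langle\mathbf 1_G\prod_b(1+f_b)\rangle$ is exponentially close to one. The clauses are added in a bounded number of batches. Products of few $f_b$ are controlled by induction, starting from (5). Products of many $f_b$ are controlled by the randomness of the new batch. The restriction to $G$ removes any assignments correlated with structure planted in the formula.

### 4.1 An inequality for pairs with small bias

Let $U$ be a set of variables. Let $\pi_i^0$ be uniform on $\{\pm1\}^2$ for $i\notin U$, and uniform on $\{(1,1),(-1,-1)\}$ for $i\in U$. We write $\langle\cdot\rangle_U$ for the average over pairs $(x,x')$ with law $\pi^0=\bigotimes_i\pi_i^0$.

Let $\pi=\bigotimes_i\pi_i$ be another product law under which $x=x'$ on $U$. Let $m_i$, $m_i'$ and $q_i$ be the means of $x_i$, $x_i'$ and $x_ix_i'$ under $\pi$. Put

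$$\mathcal D(\pi)=\sum_iD(\pi_i\|\pi_i^0),\qquad\Delta_b(\pi)=\mathbb E_\pi\big[(1+f_b(x))(1+f_b(x'))\big]-1.$$

**Lemma 4.** *There is $r=r(\delta)\in(0,\delta)$ with the following property. Let $F$ be $\delta$-admissible, with $n\ge2/\delta$. Let $B\subseteq F$ consist of clauses with at most two variables in $U$. If $|U|$, $\sum m_i^2$ and $\sum m_i'^2$ are all at most $rn$, then*

$$\sum_{b\in B}\Delta_b(\pi)\le\mathcal D(\pi).$$

*Proof.* Set $u_i=\max(|m_i|,|m_i'|,|q_i|)$ for $i\notin U$, and $u_i=0$ for $i\in U$. By data processing, $\mathcal D(\pi)\ge\sum_iI(u_i)$.

By (2), $\Delta_b$ is a combination of monomials whose coefficients have total absolute value at most $3$. Each monomial has one factor $m_i$, $m_i'$ or $q_i$ for each of at least seven distinct variables $i$. Put $s_0=\delta^2/24$ and $r_1=\delta s_0^2/2$.

*Case 1: $\sum u_i^2\le r_1n$.* Let $v_b$ be the third largest value of $u_i$ on $b$. Each monomial involves at least five variables outside $U$, so at least three of its factors are bounded in absolute value by $v_b$. Also $\Delta_b\le(1+\theta)^2-1\le3\theta$. Hence $\Delta_b\le\varphi(v_b)$, where

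$$\varphi(s)=3\min(\theta,s^3)\le3\theta^{1/3}s^2=s^2/4.$$

Let $W_s=\{i:u_i>s\}$. For $s\ge s_0$ we have $|W_s|\le\delta n/2$, so (4) applies. For every $s$, (4) and the bound $n/\delta$ on the number of clauses give $e(W_s)\le2\delta^{-2}|W_s|$. Therefore

$$\sum_{b\in B}\varphi(v_b)\le\int_0^1e(W_s)\,d\varphi(s)\le\sum_i\varphi(u_i)+\frac2{\delta^2}\sum_i\varphi(\min(u_i,s_0))\le\Big(\frac14+\frac{6s_0}{\delta^2}\Big)\sum_iu_i^2.$$

The last expression equals $\frac12\sum u_i^2$, which is at most $\mathcal D(\pi)$.

*Case 2: $\sum u_i^2>r_1n$.* Let $\tilde q_i=|q_i|$ outside $U$ and $\tilde q_i=0$ on $U$. If $r\le r_1/4$, then $\sum\tilde q_i^2\ge r_1n/2$, and so $\sum I(\tilde q_i)\ge r_1n/4$.

The monomials of $\Delta_b$ that contain only factors $q_i$ with $i\notin U$ contribute at most $\xi_b(\tilde q)$. The others contribute at most $3\sum_{i\in b}(|m_i|+|m_i'|+\mathbf 1_{i\in U})$. By (A3), (A1) and Cauchy–Schwarz,

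$$\sum_{b\in B}\Delta_b\le(1-\delta)\sum_iI(\tilde q_i)+9n\sqrt{r/\delta}.$$

This is at most $\sum I(\tilde q_i)\le\mathcal D(\pi)$ once $9\sqrt{r/\delta}\le\delta r_1/4$. ∎

### 4.2 Batches and conditioning

There is $R=R(\delta)$ such that, for large $n$, the clauses of any $\delta$-admissible formula can be split into batches $B_0,\dots,B_R$, possibly empty, with these properties:

* $|B_0|\le rn/8$;
* for $j\ge1$, the clauses of $B_j$ have equal width, are pairwise disjoint, and cover a set $U_j$ of at most $rn$ variables;
* for $j\ge1$, every clause outside $B_j$ has at most two variables in $U_j$.

To construct them, put in $B_0$ the clauses that contain a variable of degree above $d_*=8/(r\delta)$. By (A1) there are at most $n/(\delta d_*)$ of these. Say that two of the remaining clauses conflict if some clause of $F$ meets both. Each conflicts with at most $(d_*/\delta)^2$ others. Colour the conflict graph greedily, and split each colour class by width and then into boundedly many small enough pieces. The third property holds because two clauses share at most two variables.

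We now choose constants that depend only on $\delta$. Let $\gamma_0=r/4$. Given $\gamma_{j-1}$, choose $0<\beta_j\le\gamma_{j-1}/2$ so small that a set of size at most $n/\delta$ has at most $e^{\gamma_{j-1}n/2}$ subsets of size at most $\beta_jn$. Put

$$\gamma_j=\beta_j/4,\qquad\eta=\gamma_R.\tag{8}$$

There are at most $(R+1)^{n/\delta}$ ways to distribute the clause indices among the batches. Since $C$ is arbitrary, it suffices to treat one of them. Let $\mathcal E$ be the event that $F$ is $\delta$-admissible and that these batches have the three properties above.

Divide the slots into a bounded number of *classes*. All slots of $B_0$ form one class. For each $j\ge1$ and each $\ell$, the $\ell$-th slots of the clauses of $B_j$ form a class. For the rest of Section 4 we condition on the number of occurrences of each variable in each class, with values compatible with $\mathcal E$. The sets $U_j$ are then fixed. The variables are arranged uniformly at random within each class, independently between classes. All estimates below are uniform in the conditioning.

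Let $P_0$ be the partition of the variables according to their occurrence numbers in all classes. Each $U_j$ is a union of its cells. The variables of degree at most $\log n$ form $(\log n)^{O(1)}$ cells, and by (A1) there are at most $n/(\delta\log^2n)$ other variables. So $P_0$ has $o(n/\log n)$ cells.

### 4.3 Removing planted directions

Let $L=\lceil(C+1)/\eta\rceil$. Let $\mathcal P$ be the family of partitions obtained by refining $P_0$ according to the coordinates of at most $2L$ vectors in $\{\pm1\}^n$. It has at most $2^{2Ln}$ members, each with $o(n/\log n)$ cells. For $P\in\mathcal P$ put

$$G(P)=\Big\{x:\ \sum_{Q\in P}\frac1{|Q|}\Big(\sum_{i\in Q}x_i\Big)^2\le rn\Big\}.$$

The sums over the cells can take only $e^{o(n)}$ joint values. Since $I(q)\ge q^2/2$, the estimate for types gives

$$\langle\mathbf 1_{x\notin G(P)}\rangle\le e^{-rn/2+o(n)}.\tag{9}$$

Note that the rate $r/2$ does not depend on $L$. Write $\Psi_j=\prod_{b\in B_0\cup\dots\cup B_j}(1+f_b)$, and for $1\le j\le R$ put

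$$Z_j(P)=\big\langle\mathbf 1_{x,x'\in G(P)}\,\Psi_{j-1}(x)\Psi_{j-1}(x')\big\rangle_{U_j}.$$

**Lemma 5.** *For each $j$ and large $n$, the probability that $\mathcal E$ holds and $Z_j(P)>e^{\eta n}$ for every $P\in\mathcal P$ is at most $e^{-Cn}$.*

*Proof.* Take $U=U_j$ and $B=B_0\cup\dots\cup B_{j-1}$. Give a pair $\sigma=(x,x')$ the weight

$$\mathcal W(\sigma)=\pi^0(\sigma)\Psi_{j-1}(x)\Psi_{j-1}(x').$$

Let $\mathcal F_P$ be the $\sigma$-field that records, for every slot, the cell of $P$ containing its variable.

Fix $\sigma$ with $x=x'$ on $U$. Let $\pi_i$ be the empirical law of $\sigma$ on the cell of $i$. Given $\mathcal F_P$, consider the slots of one class that hold variables of one cell. All variables of that cell occur equally often in the class. The values of $\sigma$ in these slots therefore form a uniformly random word with the empirical law of the cell. These words are independent, and there are $o(n/\log n)$ of them. Comparing each with a product law gives

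$$\mathbb E\big[\Psi_{j-1}(x)\Psi_{j-1}(x')\,\big|\,\mathcal F_P\big]\le e^{o(n)}\prod_{b\in B}\big(1+\Delta_b(\pi)\big).$$

Here $\Delta_b(\pi)$ is computed with independent values in the slots of $b$. It is $\mathcal F_P$-measurable, and on $\mathcal E$ it agrees with the quantity in Lemma 4.

Let $\mathcal A_P\in\mathcal F_P$ be the event that $\sum_{b\in B}\Delta_b(\pi)\le\mathcal D(\pi)$ for every $\pi$ arising in this way from a pair in $G(P)^2$. Lemma 4 shows that $\mathcal E\subseteq\mathcal A_P$. There are $e^{o(n)}$ possible $\pi$, and the pairs giving a particular $\pi$ have total $\pi^0$-mass at most $e^{-\mathcal D(\pi)}$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal A_P}Z_j(P)\,\big|\,\mathcal F_P\big]\le e^{o(n)}.\tag{10}$$

For a sequence of pairs $\sigma^1,\dots,\sigma^L$, let $P_s$ be the refinement of $P_0$ by $\sigma^1,\dots,\sigma^s$. Consider

$$Y=\sum_{\sigma^1,\dots,\sigma^L}\ \prod_{s=1}^L\mathbf 1_{\mathcal A_{P_{s-1}}}\,\mathbf 1_{\sigma^s\in G(P_{s-1})^2}\,\mathcal W(\sigma^s).$$

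For fixed $\sigma^1,\dots,\sigma^{L-1}$, the first $L-1$ factors are $\mathcal F_{P_{L-1}}$-measurable. We can thus sum over $\sigma^L$ and apply (10). Repeating this gives $\mathbb EY\le e^{o(n)}$.

On the event in the lemma, summing in the same order gives $Y\ge e^{L\eta n}\ge e^{(C+1)n}$. Markov's inequality finishes the proof. ∎

### 4.4 The effect of one batch

**Lemma 6.** *Let $j\ge1$, and let $g$ be a fixed real function of the variables in $U_j$. Put*

$$X=\sum_{T\subseteq B_j}2^{|T|}\,|\langle g f_T\rangle|.$$

*For every fixed integer $m\ge1$ we have $\mathbb EX^m\le n^{O(1)}\langle g^2\rangle^{m/2}$, where the implied constant depends only on $m$ and $\delta$.*

*Proof.* Suppose that $B_j$ has $\nu\ge1$ clauses of width $w$, the empty case being trivial. Define $\chi(0)=1$, $\chi(i)=0$ for $1\le i\le6$, and $\chi(i)=2\kappa_w$ for $i\ge7$.

We first show that any laws $\tau_1,\dots,\tau_w$ on $\{0,1\}^m$ satisfy

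$$\sum_{\omega_1,\dots,\omega_w\in\{0,1\}^m}\ \prod_{s=1}^m\chi\Big(\sum_{\ell=1}^w\omega_\ell^s\Big)\prod_{\ell=1}^w\sqrt{\tau_\ell(\omega_\ell)}\le1.\tag{11}$$

For $m=1$, let $p$ be the probability that at least one of $w$ independent bits with laws $\tau_\ell$ equals one. Conditioning on the first such bit shows that two or more equal one with probability at most $p^2$. By Cauchy–Schwarz and (3), the sum is at most

$$\sqrt{1-p}+2\kappa_w2^{w/2}p\le1-\frac p2+\frac p2=1.$$

For general $m$, write each $\tau_\ell$ as the law of the first $m-1$ coordinates times the conditional law of the last. Sum over the last coordinates using the case $m=1$, and continue by induction.

Let $\hat g(Z)$, for $Z\subseteq U_j$, be the Fourier coefficients of $g$. The clauses of $B_j$ are disjoint, so

$$X\le\sum_{Z\subseteq U_j}|\hat g(Z)|\prod_{b\in B_j}\chi(|Z\cap b|).$$

By Cauchy–Schwarz and Parseval's identity,

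$$\mathbb EX^m\le\langle g^2\rangle^{m/2}\Big(\sum_{Z_1,\dots,Z_m}\Lambda(Z_1,\dots,Z_m)^2\Big)^{1/2},\qquad\Lambda=\mathbb E\prod_{s=1}^m\prod_{b\in B_j}\chi(|Z_s\cap b|).$$

Label each variable by its pattern of membership in $Z_1,\dots,Z_m$. Let $\tau_\ell$ be the empirical law of the labels in the $\ell$-th class of $B_j$, and put $\mathcal S=\nu\sum_\ell\mathrm{Ent}(\tau_\ell)$. Each possible arrangement $(\omega_{b,\ell})$ of the labels has probability at most

$$n^{O(1)}e^{-\mathcal S}=n^{O(1)}e^{-\mathcal S/2}\prod_{b,\ell}\sqrt{\tau_\ell(\omega_{b,\ell})}.$$

Insert this bound in $\Lambda$ and extend the sum to all labellings of the slots. The sum then factorizes over clauses, and (11) gives $\Lambda\le n^{O(1)}e^{-\mathcal S/2}$.

At most $e^{\mathcal S}$ tuples $(Z_1,\dots,Z_m)$ give the same $(\tau_\ell)$, and there are $n^{O(1)}$ choices of $(\tau_\ell)$. So $\sum\Lambda^2\le n^{O(1)}$. ∎

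### 4.5 Proof of Theorem 3

Let $\mathcal G$ be the family of intersections of $R$ sets $G(P)$ with $P\in\mathcal P$. For $G\in\mathcal G$, $1\le j\le R$ and $S\subseteq B_{j+1}\cup\dots\cup B_R$, let $g$ be the average of $\mathbf 1_G\Psi_{j-1}f_S$ over the variables outside $U_j$. This function does not depend on the arrangement within $B_j$, so Lemma 6 applies conditionally on the other batches.

There are $e^{O(n)}$ triples $(G,j,S)$. Taking $m$ large in Lemma 6 and using Markov's inequality, we find that outside an event of probability $e^{-Cn}$ all triples satisfy

$$X\le e^{\eta n/2}\langle g^2\rangle^{1/2}.$$

Suppose that this holds, that $\mathcal E$ holds, and that none of the $R$ events of Lemma 5 occurs. We show that $F$ is then satisfiable. The excluded events have total probability at most $(R+1)e^{-Cn}$, and $C$ is arbitrary, so this proves the theorem.

For each $j$ choose $P^{(j)}\in\mathcal P$ with $Z_j(P^{(j)})\le e^{\eta n}$, and let $G=\bigcap_jG(P^{(j)})$. Since $|f_S|\le1$ and $\Psi_{j-1}\ge0$, we have $\langle g^2\rangle\le Z_j(P^{(j)})$. Thus, for all $j$ and $S$ as above,

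$$\sum_{T\subseteq B_j}2^{|T|}\big|\langle\mathbf 1_G\Psi_{j-1}f_{S\cup T}\rangle\big|\le e^{\eta n}.\tag{12}$$

For $0\le j\le R$ and $S\subseteq B_{j+1}\cup\dots\cup B_R$, put $D_j(S)=\langle\mathbf 1_G\Psi_jf_S\rangle-\mathbf 1_{S=\emptyset}$. We claim that

$$|D_j(S)|\le e^{-\gamma_jn}\qquad\text{whenever }|S|\le\gamma_jn.\tag{13}$$

For $j=0$ we have $|B_0|+|S|\le\delta n$. Expanding $\Psi_0$ and using (5) gives $\langle\Psi_0f_S\rangle=\mathbf 1_{S=\emptyset}$. By (9), for large $n$,

$$|D_0(S)|\le2^{rn/8}\,R\,e^{-rn/2+o(n)}\le e^{-rn/4}.$$

For $j\ge1$, expanding the weights of $B_j$ gives

$$D_j(S)=\sum_{T\subseteq B_j}D_{j-1}(S\cup T).$$

If $|T|\le\beta_jn$, then $|S\cup T|\le\gamma_{j-1}n$. By induction these terms contribute at most $e^{-\gamma_{j-1}n/2}\le e^{-\beta_jn}$ in total. By (12) and (8), the other terms contribute at most

$$2^{-\beta_jn}e^{\eta n}\le e^{-(\log2-1/4)\beta_jn}.$$

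For large $n$ the two contributions add up to less than $e^{-\beta_jn/4}$, which proves (13).

Taking $j=R$ and $S=\emptyset$ gives $\langle\mathbf 1_G\Psi_R\rangle>0$. Hence $F$ has a solution. ∎

## 5 Results for random QSAT

### 5.1 All subformulas of small load are satisfiable

The *load* of a formula is $\lambda(F)=\sum_{b\in F}2^{-w_b}$. It is the mean number of clauses violated by a uniform assignment.

For $A\ge1$, an *$(A,k)$-pool* is a random formula $H$ of the following kind. Its $n$ variables are divided into groups of size at least $n/A$. Each clause has a prescribed number of slots in each group, between $k/A$ and $k^2$. The slots are filled independently and uniformly from their groups. Finally, $\lambda(H)\le An$. The statements below hold uniformly over pools as $n\to\infty$.

A pool has $O(n)$ slots, so there are $e^{O(n)}$ ways to choose a subformula and its negations. The law of the variables in each subformula has density $e^{O(n)}$ with respect to the uniform law of Theorem 3. That theorem therefore gives, for every fixed $\delta>0$:

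$$\text{w.h.p. every }\delta\text{-admissible subformula of }H\text{ is satisfiable, for all negations.}\tag{14}$$

**Lemma 7.** *Fix $A$ and $\varepsilon\in(0,1/2)$, and let $k$ be sufficiently large. There is $\delta>0$ such that w.h.p. an $(A,k)$-pool $H$ satisfies (A2) and the width and degree bounds of (A1). Moreover, w.h.p.*

$$\sum_{b\in H}\xi_b(q)\le\frac12\sum_iI(q_i)\tag{15}$$

*for every $q\in[0,1]^n$ that has at least $\varepsilon n$ coordinates $q_i\le1-\varepsilon$.*

*Proof.* The widths lie between $k/A$ and $\bar w=Ak^2$. The sum $\sum d_i^2$ counts ordered pairs of slots holding the same variable. Its mean and variance are $O(n)$, which gives the degree bound.

If a set of $j$ clauses violates (A2), more than $5j/4$ of its slots repeat an earlier variable. For $j\le n/(A\bar w)$ this has probability at most $2^{\bar wj}(A\bar wj/n)^{5j/4}$. The expected number of such sets is therefore at most $[C'(j/n)^{1/4}]^j$, with $C'=C'(A,k)$. For small $\delta$ the sum over $1\le j\le\delta n$ tends to zero.

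For (15) we use the following observation. Suppose that for each set $W$ of variables, $X_W$ is a sum of independent indicators with mean at most $\mu|W|^3/n^2$, where $\mu\ge1$. Then w.h.p. $X_W\le10\mu|W|$ for all $W$. Indeed, by (6) the failure probability is at most

$$\sum_{j=1}^n\Big(\frac{en}j\Big)^j\Big(\frac{e\,j^2}{10\,n^2}\Big)^{10j}=o(1).$$

There are at most $A2^wn$ clauses of width $w$. Each has three or more slots in $W$ with probability at most $w^3(A|W|/n)^3$. So w.h.p., for all $w$ and $W$,

$$\#\{b:\ w_b=w,\ b\text{ has at least three slots in }W\}\le10A^4w^32^w|W|.\tag{16}$$

Now suppose that $W$ omits at least $\varepsilon n$ variables. It then omits at least a fraction $\varepsilon$ of some group. Call a clause *heavy* for $W$ if fewer than $\varepsilon k/(2A)$ of its slots lie outside $W$. A heavy clause has three slots in $W$. After choosing them, apply (6) to its other slots in that group. This shows that a clause is heavy with probability at most $w^3(A|W|/n)^3e^{-ck}$, where $c=c(A,\varepsilon)>0$. We take $c\le\varepsilon^2/(4A)$, so that in particular $2^we^{-ck}\ge1$. The observation gives w.h.p., for all $w$ and all such $W$,

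$$\#\{b:\ w_b=w,\ b\text{ is heavy for }W\}\le10A^4w^32^we^{-ck}|W|.\tag{17}$$

Given $q$, take $W=\{i:q_i>1-\varepsilon\}$, so that $|W|\le4\sum q_i^2$. We always have $\xi_b\le\kappa_w\le2^{1-w}$. By (17), the heavy clauses contribute at most $k^{O(1)}e^{-ck}\sum q_i^2$ to (15).

For any other clause, let $v_b$ be the third largest value of $q$ on its slots. Each monomial of $\xi_b$ has two factors that are at most $v_b$. Removing these two factors gives

$$\xi_b(q)\le\kappa_w^2w^2v_b^2\prod_{i\in b}(1+q_i)\le2^{1-w}w^2v_b^2\,(1-\varepsilon/2)^{\varepsilon k/(2A)}\le2^{1-w}w^2e^{-ck}v_b^2.$$

Integrating (16) over the level sets of $q$ gives

$$\sum_{b:\,w_b=w}v_b^2\le10A^4w^32^w\sum_iq_i^2.$$

So these clauses also contribute at most $k^{O(1)}e^{-ck}\sum q_i^2$. Since $I(q_i)\ge q_i^2/2$, inequality (15) follows for large $k$. ∎

**Proposition 8.** *Fix $A$ and $\varepsilon\in(0,1)$, and let $k$ be sufficiently large. Then w.h.p. an $(A,k)$-pool has the following property. Every subformula $F$ with $\lambda(F)\le(1-\varepsilon)n\log2$, in which no clause repeats a variable, is satisfiable for all negations.*

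*Proof.* Apply Lemma 7 with a parameter $\varepsilon'$ so small that $(1-\varepsilon')I(1-\varepsilon')\ge(1-\varepsilon/4)\log2$. Any $q$ not covered by (15) has $\sum I(q_i)\ge(1-\varepsilon/4)n\log2$. For such $q$ and large $k$,

$$\sum_{b\in F}\xi_b(q)\le\sum_{b\in F}(1+\theta_{w_b})2^{-w_b}\le(1-\varepsilon/2)n\log2\le(1-\varepsilon/4)\sum_iI(q_i).$$

Thus w.h.p. all the subformulas in question are $\delta$-admissible for one fixed $\delta$, and (14) applies. ∎

### 5.2 A strategy for the solver

We prove the first half of Theorem 1. By monotonicity we may take $\alpha=(1-\varepsilon)\Gamma2^K\log2$. Then $M2^{-K}\le2^aN$.

A maximizer $t$ in (1) satisfies $N_t\ge p_tN\ge2^{-a}N$. In the block model we choose it immediately before an existential block. This is possible because $N_t/p_t$ increases along universal blocks and decreases along existential ones. In model B we take a maximizer and move it forward past $\lceil2^{-a-2}\varepsilon N\rceil$ existential variables, which does not increase $p_t$. In both cases $n=N_t$ satisfies

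$$n\ge2^{-a-1}N,\qquad M2^{-K}p_t\le(1-\varepsilon/2)\,n\log2.\tag{18}$$

Call the first $t$ variables *early* and the others *late*. Put $\beta=2^{-a-4}$. Call a clause *short* if it has fewer than $\beta k$ late existential slots.

*The early moves.* The solver gives the early existential variables an assignment $x^0$ that does not depend on the adversary's play. In the block model no clause is short, and any fixed $x^0$ will do.

In model B a clause is short with probability at most $e^{-\beta k}$, by (6) and (18). Consider the early existential parts of the short clauses. Their expected load is at most

$$M2^{-k}\,2^{\beta k}e^{-\beta k}\le2^aN(2/e)^{\beta k}.$$

Since $N-n\ge2^{-a-2}\varepsilon N$, for large $k$ their load is w.h.p. below $\frac12(N-n)\log2$. Given which slots are early, they then form a $(2,k)$-pool on $N-n$ variables. By Proposition 8 they are w.h.p. satisfiable. Let $x^0$ be a solution, chosen as a function of the short clauses alone. If there is none, let $x^0$ be a fixed assignment.

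*The late moves.* Take the clauses that are not short and are not satisfied by $x^0$. Let $H$ consist of their late existential parts. For an assignment $y$ of the early universal variables, let $F_y\subseteq H$ come from those clauses that $y$ does not satisfy either.

Condition on which existential slots are early, and on the short clauses. A remaining clause with $w$ late existential slots enters $H$ with probability $2^{w-K}$, and then adds $2^{-w}\le2^{-\beta k}$ to the load. So $\lambda(H)$ and $\lambda(F_y)$ are sums of independent terms bounded by $2^{-\beta k}$. Their means are at most $M2^{-K}$ and $M2^{-K}p_t$ respectively. By (6) and (18),

$$\mathbb P\big(\lambda(F_y)>(1-\varepsilon/4)\,n\log2\big)\le\exp(-c\,2^{\beta k}N),$$

with $c=c(a,\varepsilon)>0$. For large $k$ we can sum this bound over all $y$. In addition, $\lambda(H)\le2^{a+1}N$ w.h.p.

These events do not depend on which late existential variables fill the slots. Conditionally on everything else, $H$ is thus an $(A,k)$-pool, with $A$ depending only on the fixed data. Its groups are the late existential blocks, or all the late existential variables in model B. By Proposition 8, w.h.p. every $F_y$ is satisfiable.

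The solver plays $x^0$, reads $y$ at time $t$, and then plays a solution of $F_y$. Every clause is satisfied, whatever the adversary does later. ∎

### 5.3 A strategy for the adversary

We prove the second half of Theorem 1. Take $\alpha=(1+\varepsilon)\Gamma2^K\log2$, so that $M2^{-K}\le2^{a+1}N$. All constants in this subsection depend only on $\varepsilon$ and the fixed data, and are chosen before $k$. They are unrelated to the constants of Section 4.

Put $\gamma=2^{-a-3}\varepsilon$. Cut the prefix into $J=\lceil2/\gamma\rceil$ intervals, each containing at most $\gamma N$ existential variables. Within each interval move the universal variables to the front. This can only help the solver, so it suffices to treat the resulting prefix

$$\forall Y_1\,\exists X_1\cdots\forall Y_J\,\exists X_J.$$

The law of the clauses is unchanged. Let $t_j$ be the end of the $j$-th interval, and put $n_j=|X_j|+\dots+|X_J|$. Then $n_j\le N_{t_j}+\gamma N$.

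Let $x$ assign all the existential variables, and let $y$ assign $Y_1\cup\dots\cup Y_j$. Let $V_j(x,y)$ be the number of clauses satisfied by neither. It is binomial with mean $\mu_j=M2^{-K}p_{t_j}$. Since $\Gamma Np_{t_j}\ge\max(N_{t_j},2^{-a}N)$, for large $N$ we have

$$\mu_j\ge n_j\log2+3\gamma N.\tag{19}$$

Choose $\beta>0$ with $e^{-\beta}(1+2\gamma)\le\gamma/2$, and put $\gamma_1=\gamma/(2\beta)$. By the last bound in (6), for every $L\ge1$ and every binomial variable $X$,

$$\mathbb EX\ge L(n_j\log2+2\gamma N)\quad\Longrightarrow\quad\mathbb P(X<L\gamma_1N)\le2^{-Ln_j}e^{-L\gamma N}.\tag{20}$$

We construct constants $\gamma_1\ge\gamma_2\ge\dots\ge\gamma_J>0$ such that w.h.p. the adversary can maintain the following property.

> **$(\mathrm I_j)$** After $Y_j$ has been played, $V_j(x,y)\ge\gamma_jN$ for every $x$ that extends the solver's moves so far.

Property $(\mathrm I_J)$ implies that the adversary wins. For $j=1$, any fixed move works w.h.p., by (19), by (20) with $L=1$, and by a union bound over $x$.

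Let $j\ge2$. A *position* is an assignment of $Y_1,X_1,\dots,Y_{j-1},X_{j-1}$. There are at most $2^{N+N'}$ positions, and each has $2^{n_j}$ extensions $x$ to all the existential variables. From now on $y$ denotes only the move on $Y_j$. We say that an extension $x$ *answers* $y$ if $V_j<\gamma_jN$ for this choice. We must show that w.h.p. every position satisfying $(\mathrm I_{j-1})$ admits a move with no answer.

*Step 1: one extension answers few moves.* Fix $x$ and a set of at most $\zeta N$ universal variables. The number of clauses that meet this set and are not satisfied by $x$ has mean $O(\zeta N)$, uniformly in $k$. Choose $\zeta>0$ small enough in terms of $\gamma_{j-1}$. By the first bound in (6), this number is then w.h.p. below $\gamma_{j-1}N$ for all $x$ and all such sets.

Consider a position satisfying $(\mathrm I_{j-1})$ and an extension $x$. Among the clauses counted by $V_{j-1}$, take a maximal family with pairwise disjoint sets of universal variables. These variables meet all the clauses counted, so the family has at least $\zeta N/a$ members.

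No clause repeats a variable. Under a uniformly random $y$, each member of the family therefore stays unsatisfied with probability at least $2^{-a}$, independently of the others. Put $\gamma_j=\min(\gamma_{j-1},2^{-a-1}\zeta/a)$. By (6), $x$ answers at most a fraction $e^{-cN}$ of the moves, where $c=2^{-a-3}\zeta/a$.

Choose $\eta>0$ such that a Hamming ball of radius $\eta N$ has at most $e^{cN/2}$ points. Let $L=\lceil(1+\rho)/\gamma\rceil$. Call a tuple of moves $(y^1,\dots,y^L)$ *separated* if it has answers $x^1,\dots,x^L$ at pairwise distances greater than $\eta N$.

Suppose that every move has an answer, and fix one answer for each. For two independent uniform moves, the chosen answers lie within distance $\eta N$ with probability at most $e^{-cN/2}$. So for large $N$ at least half of all tuples are separated.

*Step 2: few tuples are separated.* Fix a position, a tuple of moves, and extensions $x^1,\dots,x^L$ at pairwise distances greater than $\eta N$. Let $\mathcal B_s$ be the event that a random clause is counted by $V_j$ for the pair $(x^s,y^s)$. Then $M\,\mathbb P(\mathcal B_s)=\mu_j$, and for $s\ne s'$,

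$$\mathbb P(\mathcal B_s\cap\mathcal B_{s'})\le2^{-K}(1-\eta)^k.$$

Indeed, $x^s$ and $x^{s'}$ must agree on all existential slots of the clause. They differ on more than a fraction $\eta$ of the existential variables. In the block model they therefore differ on more than a fraction $\eta$ of some existential block.

By the Bonferroni inequality and (19), for large $k$,

$$M\,\mathbb P\Big(\bigcup_s\mathcal B_s\Big)\ge L\mu_j-L^22^{a+1}(1-\eta)^kN\ge L(n_j\log2+2\gamma N).$$

If each $x^s$ answers $y^s$, fewer than $L\gamma_1N$ clauses fall in this union. Apply (20) and sum over the at most $2^{Ln_j}$ choices of extensions. A given tuple is then separated with probability at most $e^{-L\gamma N}$.

By Markov's inequality, the probability that some position has at least half of its tuples separated is at most

$$2\cdot2^{N+N'}e^{-L\gamma N}=o(1).$$

Together with Step 1, this establishes $(\mathrm I_j)$ and completes the proof of Theorem 1. ∎

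### 5.4 The correction term for two blocks

We prove Theorem 2. Let $H$ consist of the existential parts of all clauses. Let $F_y\subseteq H$ come from the clauses that the universal assignment $y$ does not satisfy. Put $d=2^{-a}\alpha$. By (7), w.h.p.

$$\frac1N\max_y|F_y|=2^k\log2+\big(E_a-E+o_k(1)\big)\sqrt{\rho\,2^k\log2}.\tag{21}$$

Suppose that $E<E_a$. Choose a maximizer $y$ using only the universal literals. Given these literals, $F_y$ is an ordinary random $k$-SAT formula, and w.h.p. it has at least $2^kN\log2$ clauses. Its expected number of solutions is then at most $2^N(1-2^{-k})^{2^kN\log2}=o(1)$. So the quantified formula is false w.h.p.

Suppose now that $E>E_a$. By (21), there is $c>0$ independent of $k$ such that w.h.p.

$$\lambda(F_y)\le\big(\log2-c\,2^{-k/2}\big)N\qquad\text{for all }y.\tag{22}$$

The formula $H$ is a $(2^a,k)$-pool on $N$ variables. Apply Lemma 7 with $\varepsilon=1/100$. In view of (14), it remains to check (A3) for every $F_y$ and every $q$ not covered by (15). For such $q$ put $z_i=(1-q_i)/2$. The average $\bar z$ of the $z_i$ is at most $1/100$.

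For a set $Z$ of existential variables, let $T(y,Z)$ count the clauses of $F_y$ that meet $Z$. It is binomial with mean

$$\mu=M2^{-a}\big[1-(1-|Z|/N)^k\big].$$

By (6), $\mathbb P(T\le0.9\mu-C'N)\le e^{-C'N/5}$. With $C'=5(1+\rho)$, we conclude that w.h.p. $T\ge0.9\mu-C'N$ for all $y$ and $Z$.

Average this inequality over a random $Z$ that contains each $i$ independently with probability $z_i$. The ratio $|Z|/N$ concentrates at $\bar z$, uniformly in $q$. Also $0.9\,d\,2^{-k}\ge0.8\log2$ for large $k$. Hence

$$2^{-k}\sum_{b\in F_y}\prod_{i\in b}(1-z_i)\le\lambda(F_y)-0.8\,N\log2\,\big[1-(1-\bar z)^k\big]+O(2^{-k})N.\tag{23}$$

We also need the bound

$$h(z)\le0.8\log2\,\big[1-(1-z)^k\big]+2^{-0.7k}\qquad\text{for }0\le z\le1/100.\tag{24}$$

If $kz\le1/4$, the bracket is at least $\frac78kz$, and $h(z)-0.7kz\log2\le\log(1+2^{-0.7k})$. If $kz>1/4$, the right side exceeds $0.8(1-e^{-1/4})\log2>0.12$, while $h(z)\le h(1/100)<0.06$. This proves (24).

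By (2), $\xi_b(q)\le(1+\theta_k)^22^{-k}\prod_{i\in b}(1-z_i)$. Combining this with (22)–(24) gives

$$\sum_{b\in F_y}\xi_b(q)\le N\Big[\log2-h(\bar z)-c\,2^{-k/2}+O(2^{-0.7k})\Big].$$

By concavity of $h$, we have $\sum_iI(q_i)\ge N[\log2-h(\bar z)]$. Also $\sum_iI(q_i)\le N$. So for large $k$, condition (A3) holds with any sufficiently small fixed $\delta\le c\,2^{-k/2-1}$. By (14), w.h.p. every $F_y$ is satisfiable, and the quantified formula is true. ∎

## 6 Discussion and conclusions

For long clauses, the effect of the prefix on the threshold is captured at leading order by the single number $\Gamma$. However many alternations there are in model B, the solver loses nothing at this order by reading the adversary's moves only once. For the prefix $\forall\exists$, the adversary loses only $o(2^{k/2})$ in clause density by keeping as many clauses as possible, without looking at their existential parts. This is the objective used in [8]. For short clauses, the experiments of [9] indicate that the existential parts do matter.

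Theorem 3 gives a rigorous form, for long clauses, to the suggestion of [10] that extreme frustration is superexponentially rare. Its hypotheses exclude obstructions caused by the geometry of the factor graph. Since they ignore the negations, Proposition 8 with $F=H$ also yields the scaling $2^K\log2$ predicted in [10] for an adversary who chooses the negations.

Our results take $N\to\infty$ first and then long clauses, with $a$ and $\rho$ fixed. They do not show that a limiting threshold exists at a fixed clause length, and they give no efficient algorithm for the solver. The correction term is established only for the prefix $\forall\exists$. Determining it for deeper prefixes, where both players influence which clauses survive, remains open.
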